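# The almost sure phase transition in conservative consensus networks with multiplicative noise in dimension $d\ge2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a large distributed algorithm to multiplicative noise is usually measured by the noise strength at which its second moment diverges. A moment can diverge through rare events, however, while almost every trajectory converges.

We locate the threshold seen by individual trajectories for consensus with an exact conservation law on lattices of dimension $d\ge2$. The kernel has finite range and cubic symmetry, and each directed link carries its own Gaussian noise, possibly with a random amplitude. The threshold is exactly that of the moment of order $p_c=(d+2)/(d+1)$. Up to and including this threshold, localized zero-sum perturbations of the infinite lattice die out almost surely. Above it they grow exponentially almost surely. The same value is the stability margin of large finite networks. Either it equals the mean-square margin, or it is strictly larger and the fluctuations at the transition have the universal tail exponent $p_c$. Both cases occur.

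## 1. Introduction

Networks of many simple agents can fail abruptly when a parameter crosses a critical value, much as a physical system changes phase. Consensus algorithms, in which each node repeatedly averages with its neighbors, are the standard setting for this question [1]. With additive noise, their performance on large lattices is governed by the dimension [2]. Uncertain links produce multiplicative noise, which can destroy stability altogether.

Allegra, Bamieh, Mitra and Sire [3] computed the resulting stability margin on $\mathbb Z^d$ from the two-point function. They found it to be positive in every dimension when the sum of the node values is conserved exactly. For finite networks, Wang and Elia [4] related the loss of mean-square stability to heavy tails. Li, Wu and Zhang [5] gave mean-square criteria and sufficient conditions for almost sure consensus. These results leave open at what noise strength a large lattice network actually diverges.

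### 1.1 Example of a single noisy gain

Consider $x(t+1)=\sigma\zeta(t)x(t)$ with independent standard Gaussian $\zeta(t)$. The moment of order $p$ is stable up to $\sigma_p=(\mathbb E|\zeta|^p)^{-1/p}$. Trajectories decay for $\sigma<\exp(-\mathbb E\log|\zeta|)=\lim_{p\to0}\sigma_p$. The thresholds $\sigma_p$ are all different, so no moment of positive order detects the true transition. This is the usual picture in finite dimension [6].

### 1.2 Robustness of individual trajectories

We show that the main model of [3], with exact conservation and asymmetric links, behaves differently for $d\ge2$. Its moment thresholds stop moving at

$$p_c=\frac{d+2}{d+1}.$$

All moments of order $0<p\le p_c$ lose stability together, and at that noise strength the trajectories pass from decay to exponential growth. Section 2.1 gives the assumptions and Section 3.1 the precise statements.

The exponent has a heuristic explanation. Suppose the noise amplifies a value by a factor $A$ with probability $A^{-p}$. By conservation, such a burst has zero sum, so it spreads like the gradient of the heat kernel. The expected number of later bursts of the same size that it triggers is of order $\sum_t t^{d/2}\,t^{-p(d+1)/2}$. This is finite exactly when $p>p_c$.

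The closest earlier results concern directed polymers, which have positive weights and no exact conservation law. For $d\ge3$, Junk [7] showed that their tail exponent is at least $1+2/d$ in weak disorder. Junk and Lacoin [8, 9] proved that the transition is sharp and that this value is attained at the critical point; see [10] for the near-critical behavior. We borrow from [8] the iteration at stopping times and the identification of the critical exponent through right-continuity. Our finite-size criterion adapts the fractional moment method of [11].

Those works, like the theory of linear stochastic evolutions [12], rely on positivity. Here instability is impossible without negative weights, and the difficulty is to exclude cancellations in a typical trajectory. We use the fact that a node pushes mass in $d$ independent directions. For $d\ge2$ this makes the logarithm of a smoothed norm a submartingale, as for planar Brownian motion. A Lyapunov function then converts growth of one moment into almost sure growth.

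### 1.3 Plan of the article

Section 2 defines the system and its moment thresholds. Section 3 states the phase diagram and proves it: first below the threshold, then above it, and finally at the critical point.

## 2. Conservative consensus in a random environment

### 2.1 Definition of the system

Let $d\ge2$. The network is $\mathbb Z^d$ or the torus $(\mathbb Z/L\mathbb Z)^d$. The kernel $K\ge0$ is invariant under permutations and sign changes of the coordinates. Its support lies in $[-R,R]^d\setminus\{0\}$ and generates $\mathbb Z^d$. At time $t$, node $x$ sends the fraction $K_e\xi_{x,e}(t)$ of its value to $x+e$ and keeps the rest, where

$$\xi_{x,e}(t)=\alpha+\sigma s_x(t)\zeta_{x,e}(t),\qquad \sigma>0,\qquad 0<\alpha\sum_eK_e<1. \tag{1}$$

The $\zeta$'s are standard Gaussians. The amplitudes $s_x(t)$ are copies of a variable $s$ with values in a compact subset of $(0,\infty)$ and $\mathbb Es^2=1$. All these variables are independent. The *Gaussian case* $s\equiv1$ is the model of [3]. A random $s$ describes nodes that are occasionally very noisy.

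The dynamics is

$$u(t+1)=M(t)u(t)+n(t),\qquad M(t)u=Pu+\sigma\sum_xu_xw_x(t), \tag{2}$$

where

$$(Pu)_x=u_x+\alpha\sum_eK_e(u_{x+e}-u_x),\qquad w_x(t)=s_x(t)\sum_eK_e\zeta_{x,e}(t)(\delta_{x+e}-\delta_x).$$

Thus $P$ is the transition matrix of a lazy symmetric random walk, and $M(t)$ conserves $\sum_xu_x$. The additive noise $n$ and the initial state are independent of the link noise, and we condition on them when convenient. On $\mathbb Z^d$ we take $u(0)$ finitely supported and $n=0$.

Write $\Phi(t,r)=M(t-1)\cdots M(r)$. Let $\lambda_L$ be the top Lyapunov exponent of $\Phi$ on the zero-sum vectors of the torus. The transposed algorithm

$$h_x(t+1)=h_x(t)+\sum_eK_e\xi_{x,e}(t)\big(h_{x+e}(t)-h_x(t)\big) \tag{3}$$

is the usual consensus protocol with noisy gains. Since the $M(t)$ are i.i.d., its top exponent modulo constant vectors is also $\lambda_L$.

We write $\|\cdot\|_p$ for lattice norms and $\|\cdot\|_{L^p}$ for norms of random variables. The $\sigma$-field $\mathcal F_t$ is generated by the noise before time $t$. Integrals over wave vectors $\omega\in[-\pi,\pi]^d$ are normalized. Positive constants $c,C$ never depend on time or on $L$. We work on $\mathbb Z^d$ unless a torus is mentioned.

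The *moment exponent* is

$$p^*(\sigma)=\sup\Big\{p\ge0:\ \limsup_{t\to\infty}\tfrac1t\log\mathbb E\|\Phi(t,0)\delta_0\|_\infty^p\le0\Big\}.$$

### 2.2 Response to a single noise event

For $t\ge1$ let

$$Y_t^{r,x}=\sigma\,\Phi(r+t,r+1)w_x(r),\qquad Y_t=Y_t^{0,0},$$

and put $Y_0=\delta_0$. The vector $Y^{r,x}_t$ is a translated copy of $Y_t$. It is supported in $x+[-Rt,Rt]^d$ and depends only on the noise in that box. Define

$$a_t(p)=\mathbb E\|Y_t\|_p^p,\qquad \mu_t(p)=\mathbb E\|Y_t\|_\infty^p,\qquad \chi_t=\mathbb E\log\|Y_t\|_\infty,$$

$$\gamma_t(p)=\sigma^p\,\mathbb E\|P^{t-1}w_0(0)\|_p^p .$$

Let $u^0$ solve (2) with $\sigma=0$ and the same $u(0)$ and $n$. Variation of constants gives

$$u(t)=u^0(t)+\sum_{0\le r<t}\sum_xu^0_x(r)\,Y^{r,x}_{t-r}, \tag{4}$$

$$Y_t=\sigma\sum_{0\le j<t}\sum_xY_j(x)\,P^{t-1-j}w_x(j)\qquad(t\ge1). \tag{5}$$

For $1\le p\le2$ we have $|a+b|^p+|a-b|^p\le2|a|^p+2|b|^p$. Hence, if $X'$ is odd in some $w_x(r)$ on which $X$ does not depend,

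$$\mathbb E\|X+X'\|_p^p\le\mathbb E\|X\|_p^p+\mathbb E\|X'\|_p^p, \tag{6}$$

with equality for $p=2$. This applies term by term to (4) in order of decreasing $r$, and to (5) in order of increasing $j$.

In particular $a_t(2)=\sum_{j<t}a_j(2)\gamma_{t-j}(2)$. This is a renewal equation whose kernel has total mass $\sigma^2/\sigma_{\rm ms}^2$, where

$$\sigma_{\rm ms}^2=\frac1{2f_d},\qquad f_d=\int\frac{\sum_eK_e^2(1-\cos\omega\cdot e)}{1-\hat P(\omega)^2}\,d\omega. \tag{7}$$

This is the mean-square margin of [3]. The sequence $a_t(2)$ is summable below $\sigma_{\rm ms}$ and grows exponentially above it. At $\sigma_{\rm ms}$ it is bounded by $1$ and is not summable.

### 2.3 Restarting the dynamics

**Lemma 1.** *Condition on $\mathcal F_r$. For every set of sites $\mathcal A$ and every norm, $\|u(r+t)\|$ stochastically dominates $\|\sum_{x\in\mathcal A}u_x(r)Y_t^{r,x}\|$. This also holds on tori.*

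*Proof.* Call the sum $X$. The vector $v=u(r+t)-X$ does not involve $w_x(r)$ for $x\in\mathcal A$. Condition on all variables except the $\zeta_{x,e}(r)$ with $x\in\mathcal A$. Then $v$ is fixed and $X$ is a centered Gaussian vector. Anderson's inequality [13] states that in this situation $\mathbb P(\|v+X\|\le a)\le\mathbb P(\|X\|\le a)$ for all $a$. ∎

Take for $\mathcal A$ one site at which $|u_x(r)|$ is largest. If $u(r)\ne0$, then given $\mathcal F_r$,

$$\|u(r+t)\|_\infty/\|u(r)\|_\infty\ \text{ stochastically dominates the law of }\ \|Y_t\|_\infty. \tag{8}$$

Since $Y$ solves (2) from time $1$ on, we obtain $\mu_{r+t}\ge\mu_r\mu_t$ and $\chi_t\ge t\chi_1>-\infty$.

**Lemma 2.**

*(a) For $p>0$, we have $p\le p^*$ if and only if $\mu_t(p)\le1$ for all $t$. Otherwise $\mu_t(p)$ grows exponentially. Moreover $p^*<\infty$.*

*(b) For $1\le p\le2$, $a_t(p)$ is nondecreasing in $\sigma$, and $\{\sigma:p^*(\sigma)\ge p\}$ is a bounded interval $(0,\sigma_p]$. We have $\sigma_2=\sigma_{\rm ms}$.*

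*(c) If $p^*(\sigma)>1$ and $0<\kappa<1$, then $p^*(\kappa\sigma)>p^*(\sigma)$. In the Gaussian case, $p^*(\kappa\sigma)-1\ge\kappa^{-2}(p^*(\sigma)-1)$.*

*Proof.* (a) If some $\mu_t(p)$ exceeds $1$, supermultiplicativity gives exponential growth. By (8), the $p$-th moment of $\|\Phi(t,0)\delta_0\|_\infty$ then grows exponentially too. If all $\mu_t(p)\le1$, that moment grows at most polynomially, because (4) has polynomially many nonzero terms. The condition $\mu_t(p)\le1$ is closed in $p$ and passes to smaller $p$. It fails for large $p$ because $Y_1$ is unbounded.

(b) The vector $Y_t$ is affine in each $\sigma w_x(r)$ separately. Multiply these vectors by independent signs of mean $\kappa$. This preserves their law, and averaging over the signs replaces $\sigma$ by $\kappa\sigma$. By Jensen's inequality, $a_t(p)$ and $\mu_t(p)$ are nondecreasing in $\sigma$. They are continuous in $\sigma$, and $\mu_1(p)=c\sigma^p$. Now use (a) and Section 2.2.

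(c) Let $p=p^*(\sigma)$. We claim that for some $q>p$,

$$\|a+\kappa b\,s\zeta\|_{L^q}\le\|a+b\,s\zeta\|_{L^p}\qquad\text{for all real }a,b. \tag{9}$$

For $s\equiv1$, Nelson's inequality [14] gives this with $q-1=\kappa^{-2}(p-1)$. In general,

$$\|1+bs\zeta\|_{L^q}=1+\tfrac12(q-1)b^2+O(|b|^3)$$

uniformly in $q\in[p,p+1]$. So (9) holds for $|b|\le b_0|a|$, with a fixed $b_0>0$ and all $q$ near $p$. On the compact set $\{a^2+b^2=1,\ |b|\ge b_0|a|\}$, it holds strictly at $q=p$ by strict convexity, and hence for $q$ near $p$. This proves the claim.

A linear form in $w_x(r)$ is distributed as $bs\zeta$. We can therefore apply (9) to one $w_x(r)$ at a time, exchanging the $L^q$ and $L^p$ norms by Minkowski's inequality. This gives $\|Y_t(x;\kappa\sigma)\|_{L^q}\le\|Y_t(x;\sigma)\|_{L^p}\le1$. Thus $\mu_t(q)\le Ct^d$ at strength $\kappa\sigma$, and (a) gives $p^*(\kappa\sigma)\ge q$. ∎

The next lemma shows that an unstable moment amplifies every state.

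**Lemma 3.** *Let $q\ge1$ and $q>p^*$. There are $k\ge1$, $\theta_0>0$ and $C$ such that, for every finitely supported $v\neq0$ and $v'=\Phi(k,0)v$,*

$$\mathbb Ee^{-\theta\|v'\|_q^q}\le e^{-4\theta\|v\|_q^q}\qquad\text{whenever }0\le\theta\|v\|_\infty^q\le\theta_0, \tag{10}$$

$$\mathbb E\log\|v'\|_q\ge\log\|v\|_q-C. \tag{11}$$

*Proof.* By Lemma 2(a), we can choose $k$ with $a_k(q)>4N$, where $N=(2Rk+1)^d$. Some residue class $\mathcal A$ modulo $(2Rk+1)\mathbb Z^d$ satisfies $\sum_{x\in\mathcal A}|v_x|^q\ge\|v\|_q^q/N$. The vectors $Y_k^{0,x}$, $x\in\mathcal A$, are independent and have disjoint supports. By Lemma 1, $\|v'\|_q^q$ dominates $\sum_{x\in\mathcal A}|v_x|^q\,\Xi_x$, where the $\Xi_x$ are independent copies of $\Xi=\|Y_k\|_q^q$.

Since $\mathbb E\Xi>4N$, we have $\mathbb Ee^{-\theta\Xi}\le e^{-4N\theta}$ for all small $\theta\ge0$. This gives (10). Concavity of the logarithm and $\mathbb E\log\Xi\ge q\chi_k$ give (11). ∎

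## 3. Threshold behavior of the trajectories

### 3.1 Phase diagram

The three theorems below concern the model of Section 2.1, with $d\ge2$. Put

$$\sigma_c=\sigma_{p_c}\in[\sigma_{\rm ms},\infty),\qquad Y^*=\sup_{t\ge1}\|Y_t\|_\infty .$$

**Theorem 1 (the stability margin).**

*(i) If $\sigma\le\sigma_c$, then $\|\Phi(t,0)v\|_\infty\to0$ almost surely for every finitely supported zero-sum vector $v$ on $\mathbb Z^d$. Moreover $\mathbb P(Y^*>A)=A^{-p^*+o(1)}$ as $A\to\infty$.*

*(ii) If $\sigma<\sigma_c$, then $p^*>p_c$, and $\lambda_L\le-c/L^2$ for all large $L$. For each $p\in(p_c,2]$ with $p<p^*$, all large $L$ and all $t$,*

$$\mathbb E\|u^0(t)\|_p^p\le\mathbb E\|u(t)\|_p^p\le C\max_{r\le t}\mathbb E\|u^0(r)\|_p^p. \tag{12}$$

*(iii) If $\sigma>\sigma_c$, then $p^*=0$. There is $c>0$ such that, on $\mathbb Z^d$ and on all large tori, every solution with $u(0)\ne0$ satisfies*

$$\liminf_{t\to\infty}\tfrac1t\log\|u(t)\|_\infty\ge c\qquad\text{almost surely.}$$

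*In particular $\lambda_L\ge c$ for all large $L$.*

Thus $p^*$ never takes a value in $(0,p_c)$. By (12), below $\sigma_c$ the additive model controls the $p$-th moment uniformly in the size of the network.

**Theorem 2 (the critical point).** *Exactly one of the following holds.*

*(A) $p^*(\sigma_{\rm ms})>2$ and $\sigma_c=\sigma_{\rm ms}$.*

*(B) $p^*(\sigma_{\rm ms})=2$ and $\sigma_c>\sigma_{\rm ms}$. In this case $p^*$ is continuous and strictly decreasing on $[\sigma_{\rm ms},\sigma_c]$, and*

$$p^*(\sigma_c)=\frac{d+2}{d+1}.$$

**Theorem 3 (comparison of the two margins).**

*(i) In the Gaussian case, $\sigma_{\rm ms}^2\le\sigma_c^2\le(d+1)\sigma_{\rm ms}^2$.*

*(ii) Fix $d,K,\alpha$. Let $s=\rho$ with probability $1-\rho$, and otherwise let $s$ take the value fixed by $\mathbb Es^2=1$. Then $\sigma_c^2/\sigma_{\rm ms}^2=\rho^{-d/(d+2)+o(1)}$ as $\rho\to0$. In particular (B) holds for small $\rho$.*

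*(iii) In the Gaussian case, let $d\ge3$, $K=1$ on $[-R,R]^d\setminus\{0\}$ and $\alpha=(2R+1)^{-d}$. Then (A) holds for all large $R$.*

### 3.2 Decay and heavy tails up to the threshold

**Lemma 4.** *Suppose $p^*\ge1$. Then $\mathbb P(Y^*>A)\le A^{-p^*}$ for all $A>0$. For $0<p<p^*<q$, the sum $\Sigma=\sum_{t\ge1}\|Y_t\|_q^q$ satisfies $\mathbb E\Sigma^{p/q}<\infty$.*

*Proof.* Let $\tau$ be the first $t\ge1$ with $\|Y_t\|_\infty>A$, truncated at $m$, and let $b=\mathbb E\|Y_\tau\|_\infty^{p^*}$. Set $\tau_1=\tau$. Given $\tau_j$, choose $x_j$ maximizing $|Y_{\tau_j}(x)|$. Let $\tau_{j+1}-\tau_j$ be the time $\tau$ evaluated for the process $Y^{\tau_j,x_j}$.

Reversing the sign of $w_{x_j}(\tau_j)$ reverses that process. It changes neither $\tau_{j+1}$ nor the remainder $v$ in the proof of Lemma 1. By convexity,

$$\mathbb E\big[\|Y_{\tau_{j+1}}\|_\infty^{p^*}\mid\mathcal F_{\tau_j}\big]\ge b\,\|Y_{\tau_j}\|_\infty^{p^*}.$$

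Hence $b^j\le\sum_{t=1}^{jm}\mu_t(p^*)\le jm$ for every $j$, so $b\le1$. Markov's inequality and $m\to\infty$ give the first claim.

For the second, take $k,\theta_0$ from Lemma 3 and fix $r\in\{1,\dots,k\}$. Put

$$U_j=\theta_0A^{-q}\|Y_{r+jk}\|_q^q,\qquad \Sigma_j=\sum_{0\le i<j}U_i.$$

Stop at the first $j$ with $\|Y_{r+jk}\|_\infty>A$. By (10), the stopped process $\exp(\Sigma_j-U_j)$ is a supermartingale with initial value at most $1$. So on $\{Y^*\le A\}$, outside an event of probability at most $e^{-y}$, we have $U_j\ge\Sigma_j-y$ for all $j$. Equivalently,

$$\Sigma_{j+1}-y\ge2(\Sigma_j-y).$$

On $\{Y^*\le A\}$ the $U_j$ grow at most polynomially, so this forces $\Sigma_j\le y$ for all $j$. Summing over $r$ gives

$$\mathbb P(\Sigma>kyA^q/\theta_0)\le ke^{-y}+A^{-p^*}.$$

The choice $y=p^*\log A$ finishes the proof. ∎

*Proof of Theorem 1(i).* By Lemma 4, almost surely

$$\sum_eK_e\zeta_{0,e}(0)\,\Phi(t,1)(\delta_e-\delta_0)\longrightarrow0 .$$

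Given the noise at times $\ge1$, the vectors $(\zeta_{0,e}(0))_e$ with this property form a linear subspace of full measure, hence the whole space. So each $\Phi(t,1)(\delta_e-\delta_0)$ with $K_e>0$ tends to zero. The translates of these $\delta_e-\delta_0$ span the zero-sum vectors.

It remains to bound the tail from below. For $q>p^*$ choose $k$ with $\mu_k(q)>1$. Then $\mu_k(\theta)=1$ for some $\theta\in[p^*,q)$. By (8), $\log\|Y_{jk}\|_\infty$ can be coupled to lie above a random walk with steps distributed as $X=\log\|Y_k\|_\infty$. These steps are integrable and nonconstant, have all positive exponential moments, and satisfy $\mathbb Ee^{\theta X}=1$. By Cramér's estimate [15, XII.5], such a walk exceeds $\log A$ with probability at least $cA^{-\theta}$ for $A\ge1$. Let $q\downarrow p^*$. ∎

### 3.3 Finite-size dependence below the threshold

In this subsection $p\in(p_c,2]$ and $\nu=(d+1)(p-p_c)/2>0$. The standard gradient estimate for a lazy finite-range walk [16] is

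$$\|P^{t-1}(\delta_e-\delta_0)\|_1\le Ct^{-1/2}.$$

It passes to tori by periodization. Since $|\hat P(\omega)|\le e^{-c|\omega|^2}$ and the mode $\omega=0$ is absent, Parseval's identity gives

$$\|P^{t-1}(\delta_e-\delta_0)\|_2^2\le Ct^{-1-d/2}e^{-ct/L^2},$$

where $L=\infty$ stands for $\mathbb Z^d$. Interpolation yields $\gamma_t(p)\le C\sigma^p\,\mathbb Es^p\,t^{-1-\nu}e^{-c_pt/L^2}$. Therefore

$$\sum_{t\ge m}e^{c_pt/L^2}\gamma_t(p)\le B_p\,\sigma^p\,\mathbb Es^p\,m^{-\nu}, \tag{13}$$

with $B_p,c_p>0$ depending only on $d,K,\alpha,p$. Using the values of $a_j$ on $\mathbb Z^d$, define

$$S_m(p)=\sum_{j=0}^ma_j(p),\qquad \Theta_\ell=B_p\,\sigma^p\,\mathbb Es^p\sum_{j=0}^{\ell-1}a_j(p)(\ell-j)^{-\nu}.$$

**Lemma 5.** *Let $\bar\nu=\min(\nu,\frac12)$. The following are equivalent:*

1. *$S_m(p)=o(m^{\bar\nu})$;*
2. *$\Theta_\ell<1$ for some $\ell$;*
3. *$S_\infty(p)<\infty$.*

*They imply that $\sum_te^{c_pt/L^2}a_t(p)\le C$ on all large tori.*

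*Proof.* We have $\sum_{\ell\le m}\Theta_\ell\le CS_m(p)m^{1-\bar\nu}$, so 1 implies 2. Clearly 3 implies 1.

Assume 2. For $t\ge\ell$, apply (4) and (6) to the evolution started at time $\ell$ from $Y_\ell$. Then apply (5) and (6) to $P^{r-\ell}Y_\ell$. On $\mathbb Z^d$ and on tori this gives

$$a_t\le\sum_{r=\ell}^t\mathbb E\|P^{r-\ell}Y_\ell\|_p^p\;a_{t-r}\le\sum_{j<\ell}\sum_{r=\ell}^ta_j\,\gamma_{r-j}\,a_{t-r}.$$

For $L>2R\ell$, the $a_j$ with $j<\ell$ have their values on $\mathbb Z^d$. Put $\tilde S_m=\sum_{t\le m}e^{c_pt/L^2}a_t$. Summing the last display and using (13),

$$\tilde S_m\le\tilde S_{\ell-1}+e^{c_p\ell/L^2}\Theta_\ell\,\tilde S_m .$$

This bounds $\tilde S_m$ uniformly in $m$ and in large $L$, including $L=\infty$. ∎

Call $p$ *summable* at $\sigma$ when these conditions hold. By condition 2, this property is open in $\sigma$. By Lemma 2, it passes to smaller $\sigma$ and implies $p\le p^*$. Let

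$$I(\sigma)=\{p\in(p_c,2]:\ p<p^*(\sigma)\}.$$

**Lemma 6.** *If $p_c<p^*(\sigma)\le2$, or if $\sigma<\sigma_c$, then $I(\sigma)$ is nonempty and all its points are summable.*

*Proof.* We first show that one summable point suffices. Let $J\subset I(\sigma)$ be a compact interval. The function $\log S_m(\cdot)$ is convex, and $S_m(1),S_m(p^*)\le Cm^{d+1}$ by Lemma 2(a). So if $p\in J$ is summable, then $S_m(p')=O(m^{C_J|p-p'|})$ for $p'\in J$, with $C_J$ independent of $p,p'$. By condition 1, every $p'\in J$ within a fixed distance of $p$ is summable. Finitely many steps cover $J$.

Suppose $p_c<p^*\le2$. For $p<p^*<q$, Hölder's inequality and Lemma 4 give

$$S_m(p)\le1+(Cm^{d+1})^{1-p/q}\,\mathbb E\Sigma^{p/q}=O\big(m^{(d+1)(1-p/q)}\big).$$

Condition 1 follows when $p$ and $q$ are close enough to $p^*$.

Now suppose $\sigma<\sigma_c$. If $\sigma<\sigma_{\rm ms}$, then $2$ is summable and lies in $I(\sigma)$ by Lemma 2(c). Otherwise pick $\sigma'\in(\sigma,\sigma_c)$. Lemma 2 gives $p_c<p^*(\sigma')<2$. The points of $I(\sigma')\subset I(\sigma)$ are summable at $\sigma'$, hence at $\sigma$. ∎

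*Proof of Theorem 1(ii).* Lemma 6 gives $p^*>p_c$. Take $p\in I(\sigma)$. Averaging over the other Gaussians at time $0$, Jensen's inequality and Lemma 5 give on large tori

$$\mathbb E\|\Phi(t,1)(\delta_e-\delta_0)\|_p^p\le Ca_t(p)\le Ce^{-c_pt/L^2}\qquad(K_e>0).$$

Hence $\lambda_L\le-c_p/(pL^2)$. The upper bound in (12) follows from (4), (6) and $\sum_ta_t\le C$. The lower bound is Jensen's inequality, since $u^0$ is the average of $u$ over the link noise. ∎

### 3.4 Almost sure growth above the threshold

Let $\mathsf g$ be a standard Gaussian vector in the plane.

**Lemma 7.** *Let $X$ be a centered Gaussian vector in a Euclidean space. Suppose its covariance $\mathcal C$ has trace $2b>0$ and all its eigenvalues are at most $b$. Then for every $z$,*

$$\mathbb E\log\|z+X\|\ge\mathbb E\log\max\big(\|z\|,\sqrt b\,|\mathsf g|\big).$$

*Proof.* For $r>0$, concavity gives $\log(1+2rc)\ge(c/b)\log(1+2rb)$ for each eigenvalue $c$. Hence

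$$\mathbb Ee^{-r\|z+X\|^2}=\frac{\exp\big(-r\langle z,(1+2r\mathcal C)^{-1}z\rangle\big)}{\det(1+2r\mathcal C)^{1/2}}\le\frac{\exp\big(-r\|z\|^2/(1+2rb)\big)}{1+2rb}.$$

The right side equals $\mathbb Ee^{-r|z'+\sqrt b\,\mathsf g|^2}$ for a planar vector $z'$ of length $\|z\|$. The formula $\log a=\int_0^\infty(e^{-r}-e^{-ra})\,dr/r$ then gives $\mathbb E\log\|z+X\|\ge\mathbb E\log|z'+\sqrt b\,\mathsf g|$. Finally, the mean of $\log|\cdot|$ on the circle of center $z'$ and radius $a$ is $\log\max(|z'|,a)$. ∎

**Lemma 8.** *Let $v_e=K_eP^m(\delta_e-\delta_0)$ and $\mathcal C_m=\sum_ev_e\otimes v_e$. For large $m$, the trace of $\mathcal C_m$ is of order $m^{-(d+2)/2}$, and its largest eigenvalue is at most $\frac1d\operatorname{tr}\mathcal C_m$.*

*Proof.* The nonzero eigenvalues are those of the Gram matrix

$$\Gamma_m(e,e')=K_eK_{e'}\int\hat P^{2m}\,(e^{i\omega\cdot e}-1)(e^{-i\omega\cdot e'}-1)\,d\omega .$$

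By Laplace's method, $m^{(d+2)/2}\Gamma_m(e,e')\to c\,K_eK_{e'}\,e\cdot e'$. The limit has rank $d$. Its range carries the defining representation of the cubic group, which is irreducible.

The group commutes with $\Gamma_m$. For large $m$, the spectral projection onto the top $d$ eigenvalues of $\Gamma_m$ is close to the projection onto that range. It therefore maps that range isomorphically and equivariantly onto its own range, which is thus irreducible too. Since eigenspaces are invariant, the top $d$ eigenvalues are equal. ∎

*Proof of Theorem 1(iii).* Since $p^*<p_c$, we can fix $p$ with $\max(1,p^*)<p<p_c$. Take $k,\theta_0$ from Lemma 3 with $q=p$. Let $T$ be large. No constant below depends on $T$.

**Step 1: a smoothed norm.** For $1\le t\le T$ set

$$Z_t=T^{(d+2)/4}P^{2T-t}Y_t,\qquad H_t=\|Z_t\|_2^p,\qquad U_t=\|Y_t\|_p^p,\qquad W_t=U_t/H_t .$$

The increments of $Z$ are

$$Z_{t+1}-Z_t=\sigma T^{(d+2)/4}\sum_xY_t(x)\,P^{2T-t-1}w_x(t).$$

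Given $\mathcal F_t$ and the amplitudes $s_x(t)$, this is a centered Gaussian vector. Its covariance is a nonnegative combination of translates of $\mathcal C_{2T-t-1}$. By Lemma 8, its trace lies between $c\|Y_t\|_2^2$ and $C\|Y_t\|_2^2$. Because $d\ge2$, its largest eigenvalue is at most half its trace. Lemma 7 gives

$$\mathbb E[\log H_{t+1}\mid\mathcal F_t]\ge\log H_t+\varphi\big(\|Y_t\|_2/\|Z_t\|_2\big), \tag{14}$$

where $\varphi(a)=\mathbb E\log^+(ca|\mathsf g|)$ is increasing and positive for $a>0$. The same lemma with $z=0$ gives $\mathbb E\log H_1\ge-C$. So $\log H_t$ is an integrable submartingale.

Since $\mathbb E\|M(t)v\|_2^2\le C\|v\|_2^2$, we also have

$$\mathbb E\big[\|Z_{t+k}-Z_t\|_2^2\mid\mathcal F_t\big]\le C\|Y_t\|_2^2. \tag{15}$$

Young's inequality and $\|P^m\delta_0\|_\infty\le Cm^{-d/2}$ give $\|P^mv\|_2\le Cm^{-\frac d2(\frac1p-\frac12)}\|v\|_p$. Consequently

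$$W_t\ge c\,T^{-1+\delta},\qquad \delta=\tfrac12(d+1)(p_c-p)\in(0,\tfrac12). \tag{16}$$

**Step 2: a Lyapunov function.** Put

$$F_t=\log H_t+\beta\log(1+W_t)=(1-\beta)\log H_t+\beta\log(H_t+U_t).$$

We claim that for a small $\beta>0$ and $1\le t\le T-k$,

$$\mathbb E[F_{t+k}\mid\mathcal F_t]-F_t\ge\tfrac\beta4\min(1,W_t). \tag{17}$$

Condition on $\mathcal F_t$, drop the index $t$, and mark time $t+k$ by a prime. We distinguish two cases according to a small constant $\eta\in(0,1)$.

*First case: $\|Y\|_2\le\eta\|Z\|_2$.* Put $r_0=2\theta_0\eta^{-p}$, which we may assume is at least $1$. For $0\le r\le r_0$, inequality (10) gives $\mathbb Ee^{-rU'/(2H)}\le e^{-2rW}$. We integrate this using

$$\log(1+a)=\int_0^\infty e^{-r}(1-e^{-ra})\,\frac{dr}r .$$

For $a=2W$, the range $r>r_0$ contributes at most $2e^{-r_0}\min(1,W)$. Hence

$$\mathbb E\log\Big(1+\frac{U'}{2H}\Big)\ge\log(1+2W)-2e^{-r_0}\min(1,W).$$

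Next we replace $2H$ by $H'$. Since $p<2$, we have $H'/(2H)\le1+\|Z'-Z\|_2^2/\|Z\|_2^2$, and so

$$\log(1+W')\ge\log\Big(1+\frac{U'}{2H}\Big)-\frac{\|Z'-Z\|_2^2}{\|Z\|_2^2}.$$

By (15) and $\|Y\|_2\le\|Y\|_p$, the last fraction has mean at most

$$C\|Y\|_2^2/\|Z\|_2^2\le C\eta^{2-p}\min(1,W).$$

Also $\log(1+2W)-\log(1+W)\ge\frac13\min(1,W)$. Altogether,

$$\mathbb E\log(1+W')-\log(1+W)\ge\big(\tfrac13-2e^{-r_0}-C\eta^{2-p}\big)\min(1,W).$$

Fix $\eta$ so that the bracket is at least $\frac14$. As $\log H$ is a submartingale, (17) follows in this case for every $\beta>0$.

*Second case: $\|Y\|_2>\eta\|Z\|_2$.* By (14), $\mathbb E\log H'\ge\log H+\varphi(\eta)$. Together with (11), this gives

$$\mathbb E\log(H'+U')\ge\max(\log H,\ \log U-C)\ge\log(H+U)-C'.$$

The left side of (17) is thus at least $(1-\beta)\varphi(\eta)-\beta C'$. This exceeds $\beta/4$ for small $\beta$, which proves (17).

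**Step 3: conclusion.** Sum (17) along $1,1+k,1+2k,\dots$ up to the last such time $t_0\le T$. By (16), $\mathbb EF_{t_0}\ge cT^\delta-C$. On the other hand,

$$F_{t_0}\le\log(H_{t_0}+U_{t_0})\le p\log\|Y_{t_0}\|_\infty+C\log T .$$

So $\chi_{t_0}>0$ when $T$ is large. By Jensen's inequality, $\mu_{t_0}(q)>1$ for all $q>0$, and therefore $p^*=0$.

The law of $\|Y_{t_0}\|_\infty$ is the same on $\mathbb Z^d$ and on every torus with $L>2Rt_0$. If $u(0)\neq0$, then (8) shows that almost surely $u(t)\ne0$ for all $t$. It also shows that, for each $r<t_0$, the increments of $j\mapsto\log\|u(r+jt_0)\|_\infty$ can be coupled to lie above i.i.d. variables of mean $\chi_{t_0}$. The strong law of large numbers gives the claim with $c=\chi_{t_0}/t_0$. ∎

### 3.5 Tail exponent at the critical point

*Proof of Theorem 2.* We know that $p^*(\sigma_{\rm ms})\ge2$ and that $2$ is not summable at $\sigma_{\rm ms}$. If $p^*(\sigma_{\rm ms})>2$, then $2\in I(\sigma_{\rm ms})$, so Lemma 6 excludes $\sigma_{\rm ms}<\sigma_c$. This is (A).

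Suppose $p^*(\sigma_{\rm ms})=2$. By Lemma 2, $p^*$ is strictly decreasing on $[\sigma_{\rm ms},\sigma_c]$ and left-continuous on $(\sigma_{\rm ms},\sigma_c]$. Wherever $p_c<p^*(\sigma)\le2$, every $p\in(p_c,p^*(\sigma))$ is summable by Lemma 6, and remains so for slightly larger noise. So $p^*$ is right-continuous at such points.

Right-continuity at $\sigma_{\rm ms}$ gives $\sigma_c>\sigma_{\rm ms}$. If $p^*(\sigma_c)>p_c$, right-continuity at $\sigma_c$ would contradict the definition of $\sigma_c$. Hence $p^*(\sigma_c)=p_c$. ∎

*Proof of Theorem 3(i) and (ii).* In the Gaussian case, Lemma 2(c) gives $p^*(\sigma_c/\sqrt{d+1})\ge2$. This is (i).

For (ii), the condition $\Theta_1<1$ implies $\sigma\le\sigma_c$, while $\mu_1(p_c)\le1$ at $\sigma_c$. So for every $p\in(p_c,2]$,

$$B_p^{-1/p}\,\|s\|_{L^p}^{-1}\le\sigma_c\le C\,\|s\|_{L^{p_c}}^{-1},$$

with constants independent of the law of $s$. The margin $\sigma_{\rm ms}$ does not depend on that law either. For the stated law, $\|s\|_{L^p}$ is of order $\rho^{1/p-1/2}$. Let $\rho\to0$ and then $p\downarrow p_c$, and use $2/p_c-1=d/(d+2)$. ∎

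### 3.6 Gaussian noise with large neighborhoods

*Proof of Theorem 3(iii).* Take $\sigma=\sigma_{\rm ms}$. By Theorem 2, it suffices to show that $p^*\ge4$. Constants in this proof are independent of $R$.

Here $P$ is the average over a box of $D=(2R+1)^d$ sites. Write $P^j(x)=(P^j\delta_0)_x$ and

$$\mathcal G=\sum_{j\ge0}P^{2j},\qquad \varepsilon=\mathcal G(0)-1,\qquad v=D\sigma^2 .$$

Since $d\ge3$ and $P^{2j}(x)\le P^{2j}(0)\le C(R\sqrt j)^{-d}$, we have $1/D\le\varepsilon\le CR^{-d}$ and $\mathcal G(x)\le\varepsilon$ for $x\ne0$. As a product of normalized Dirichlet kernels, $\hat P\ge-\frac12$. By (7), $1/(2v)=\int(1+\hat P)^{-1}=1+O(1/D)$.

**Step 1: reduction to a variance bound.** Run (3) from i.i.d. standard Gaussians $h_x(0)$. Then

$$\mathbb Eh_0(t)^4=3\,\mathbb E\|\Phi(t,0)\delta_0\|_2^4,\qquad \mathbb Eh_0(t)^2=\sum_{r\le t}P^{2r}(0)\,a_{t-r}(2)\le1+\varepsilon .$$

We must bound $\mathcal M=\max_{r\le t}\mathbb Eh_0(r)^4$ uniformly in $t$. Given the current state $h$, the next state is

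$$h'_x=(Ph)_x+\sqrt{V_x}\,\zeta_x,\qquad V_x=\sigma^2\sum_e(h_{x+e}-h_x)^2,$$

with independent standard Gaussians $\zeta_x$. Let $\bar h^2$ be the average of $h_x^2$ over $[-R,R]^d$, with $\bar h\ge0$. Then $|(Ph)_0|\le\bar h$ and $\sqrt{V_0}\le\sqrt v\,(\bar h+|h_0|)$. Therefore

$$\|h_0'\|_{L^4}\le C\|\bar h\|_{L^4}+3^{1/4}\sqrt v\,\|h_0\|_{L^4}.$$

We show below that, up to time $t$,

$$\operatorname{Var}(\bar h^2)\le C\varepsilon\mathcal M. \tag{18}$$

It follows that $\mathcal M^{1/4}\le C+(C\varepsilon^{1/4}+3^{1/4}\sqrt v)\mathcal M^{1/4}$. The bracket tends to $(3/4)^{1/4}<1$ as $R\to\infty$, which gives the required bound.

**Step 2: martingale decomposition.** Let $Q_0$ be the diagonal matrix with entries $P(x)$. Define

$$Q_{j+1}=PQ_jP+\sigma^2\sum_{x,e}\phi_j(x)\,(\delta_{x+e}-\delta_x)^{\otimes2},\qquad\phi_j(x)=Q_j(x,x).$$

The conditional mean of $\bar h^2$, given the state $h$ at $j$ steps earlier, is $\langle h,Q_jh\rangle$. For symmetric $Q$,

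$$\operatorname{Var}\big(\langle h',Qh'\rangle\mid h\big)=4\sum_xV_x(QPh)_x^2+2\sum_{x,y}Q(x,y)^2V_xV_y .$$

The initial state is the case $h=0$, $V=1$. We have $\mathbb EV_x^2\le C\mathcal M$.

Burkholder's inequality states that $\|\sum_iX_i\|_{L^4}^2\le C\sum_i\|X_i\|_{L^4}^2$ for martingale differences. Applied to the expansion of $h$ in the terms $\sqrt{V_x}\zeta_x$, it gives $\|\langle f,h\rangle\|_{L^4}^2\le C\sqrt{\mathcal M}\,\langle f,\mathcal Gf\rangle$ for finitely supported $f$. Use this with $f=PQ_j\delta_x$, apply Cauchy–Schwarz, and note that $\mathcal G\ge1$ as a quadratic form. Summing the conditional variances,

$$\operatorname{Var}(\bar h^2)\le C\mathcal M\sum_{j\ge0}\operatorname{tr}(Q_j\mathcal GQ_j). \tag{19}$$

**Step 3: Fourier estimates.** Put $\Pi=\hat P(\omega)\hat P(\omega')$. The recursion reads

$$\hat Q_{j+1}(\omega,\omega')=\Pi\,\hat Q_j(\omega,\omega')+\mathcal V\,\hat\phi_j(\omega-\omega'),\qquad \mathcal V=\sigma^2\sum_e(e^{i\omega\cdot e}-1)(e^{-i\omega'\cdot e}-1).$$

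By Cauchy–Schwarz and $\hat P\ge-\frac12$,

$$|\mathcal V|\le2v\sqrt{(1-\hat P(\omega))(1-\hat P(\omega'))}\le4v(1-|\Pi|).$$

Young's inequality in $j$ gives

$$\sum_j|\hat Q_j|^2\le\frac{2\hat P(\omega-\omega')^2}{1-\hat P(\omega')^2}+C\sum_j|\hat\phi_j(\omega-\omega')|^2 .$$

Dividing by $1-\hat P(\omega)^2$ and integrating, we obtain

$$\sum_j\operatorname{tr}(Q_j\mathcal GQ_j)\le2\sum_xP^2(x)\,\mathcal G(x)^2+C\sum_j\|\phi_j\|_2^2 . \tag{20}$$

The first sum on the right is at most $(1+\varepsilon)^2/D+\varepsilon^2\le C\varepsilon$.

For the second, the diagonal satisfies $\phi_j=\psi_j+\sum_{i<j}g_{j-i}*\phi_i$, where

$$\psi_j(x)=\sum_y[P^j(x-y)]^2P(y),\qquad g_j(x)=\sigma^2\sum_e[P^{j-1}(x-e)-P^{j-1}(x)]^2 .$$

At $\sigma_{\rm ms}$, $g$ is a probability distribution on space-time. Thus $\hat\phi_j(\omega)$ is the convolution in $j$ of $\hat\psi_j(\omega)$ with the renewal sequence $b_j$ generated by $\hat g_j(\omega)$, and $|b_j|\le1$. Since $\hat g_1(\omega)=\sigma^2\sum_e(1+\cos\omega\cdot e)\ge0$,

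$$\sum_j|b_j|^2\le\sum_j|b_j|\le\frac1{1-\sum_j|\hat g_j(\omega)|}\le\frac1{\hat g_1(0)-\hat g_1(\omega)}=\frac1{v(1-\hat P(\omega))}.$$

Also $\sum_j|\hat\psi_j|\le(1+\varepsilon)|\hat P|$. Young's inequality now gives

$$\sum_j\|\phi_j\|_2^2\le C\int\frac{\hat P^2}{1-\hat P}\le2C\int\frac{\hat P^2}{1-\hat P^2}=2C\varepsilon .$$

With (19) and (20), this proves (18). ∎

### 3.7 A word on the chain and on other link symmetries

The growth proof needs the noise at each node to act equally in at least two directions. This fails in $d=1$. It can also fail for the symmetric, isotropic and gain noises listed in [3], and we make no claim about those cases. For symmetric links the noise both reads and produces a gradient. The count of Section 1.2 then suggests that the deciding moment has order $1$.

## 4. Summary and conclusions

For exactly conserved consensus with the link noise (1) in dimension $d\ge2$, the almost sure stability margin is the threshold of the moment of order $(d+2)/(d+1)$. There is no intermediate phase between decay and exponential growth, and on the infinite lattice the critical point itself is stable. Below the margin, large finite networks converge at least at the diffusive rate $c/L^2$.

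For Gaussian noise, the mean-square formula of [3] underestimates the tolerable variance by a factor of at most $d+1$. It is exact for equal-weight averaging over large boxes in $d\ge3$. For intermittent noise the underestimate can be arbitrarily large. Whenever the two margins differ, they enclose a stable phase with heavy tails, whose exponent decreases continuously from $2$ to $(d+2)/(d+1)$. We have not determined which case of Theorem 2 holds for Gaussian noise with nearest-neighbor links.
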